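# Optimal One-Point Zeroth-Order Convex Optimization under Faster-than-Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy function values are needed to minimize a smooth convex function of $d$ variables under a local error bound with exponent $\theta\in(1/2,1]$. Yu, King, Lyu and Yang proved the upper bound $\widetilde O(d^2/\epsilon^{3-2\theta})$. We show that the minimax complexity at confidence $1-p$ is
$$\Theta\big(d(d+\log(1/p))/\epsilon^{4-4\theta}\big).$$
In particular, when $\theta=1$ an exact minimizer is found with finitely many evaluations. Our upper and lower bounds agree up to universal constants, including in the smoothness, the growth constant, the size of the observations and the aspect ratio of the query region. The algorithm needs neither parameter of the error bound, and it can be run with feasible queries only. For smoothness of order $\beta>2$ and $1/\beta<\theta<1$, we show that the optimal power of $1/\epsilon$ is $2\beta(1-\theta)/(\beta-1)$.

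## 1 Introduction

This paper concerns the convex program
$$\min_{x\in\Omega} f(x),\qquad f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}$$
over a known compact convex set $\Omega\subset\mathbb R^d$. Under one-point evaluation (OPE), each query reveals one value $f(x;\xi)$ with a fresh $\xi$. The cost of an algorithm is its number of queries.

Yu et al. [2018] studied this problem under the local error bound (LEB) $\operatorname{dist}(x,\Omega_*)\le c(f(x)-f_*)^\theta$. For smooth objectives, their Theorem 1 (R-IV) gives an $\epsilon$-optimal point after $\widetilde O(d^2/\epsilon^{3-2\theta})$ queries. When $\theta\le1/2$, the right power of $1/\epsilon$ is known to be two. General convex methods attain it [Agarwal et al., 2013], and strongly convex instances require it [Shamir, 2013]. When $\theta>1/2$, the bound of Yu et al. is below $\epsilon^{-2}$, and to our knowledge it is still the best available. This range describes constrained problems in which the constraints produce the growth, such as those with sharp minima.

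**Our Contributions.** We settle the range $\theta>1/2$.

- We lower the exponent from $3-2\theta$ to $4-4\theta$, with no logarithmic loss and without knowledge of $(c,\theta)$. At $\theta=1$, the bound $\widetilde O(d^2/\epsilon)$ becomes $O(d^2)$ for an exact solution.
- We prove a matching lower bound for all adaptive algorithms. At constant confidence it holds with bounded additive noise, and so within the model of Yu et al.
- We show that confining queries to a body of aspect ratio $A$ costs a factor of order $A^2$ in the worst case.
- We extend both bounds to higher smoothness, up to logarithms.

The gain comes from the smoothing radius. Yu et al. reduce it to order $\sqrt\epsilon$ so that function values have bias $\epsilon$. It is enough to know the gradient to accuracy $\epsilon^{1-\theta}$, which permits the larger radius $\epsilon^{1-\theta}$. We therefore stop the multi-stage scheme at that scale and finish with one projected gradient step.

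**Table 1.** Query complexity under OPE, showing only $d$ and $\epsilon$. SM: smooth. SM$_\beta$: also smooth of order $\beta>2$. SC: strongly convex.

| reference | assumption | complexity |
|---|---|---|
| Yu et al. [2018] | SM + LEB | $\widetilde O(d^2/\epsilon^{3-2\theta})$ |
| Obozov et al. [2026] | convex | $\widetilde O(d^{2+1/\sqrt2}/\epsilon^2)$ |
| Obozov et al. [2026] | SM + LEB, $\theta=1/2$, on a ball | $\Theta(d^2/\epsilon^2)$ |
| Loginov et al. [2026] | SM$_\beta$ + SC | $\Theta(d^2/\epsilon^{\beta/(\beta-1)})$ |
| this paper | SM + LEB, $1/2<\theta<1$ | $\Theta(d^2/\epsilon^{4-4\theta})$ |
| this paper | SM + LEB, $\theta=1$ | $\Theta(d^2)$, exact solution |
| this paper | SM$_\beta$ + LEB, $1/\beta<\theta<1$ | $\widetilde\Theta(d^2/\epsilon^{2\beta(1-\theta)/(\beta-1)})$ |

**Related Work.** Table 1 lists the closest results. The recent lower bounds of Rajaraman and Han [2026] and Obozov et al. [2026] are at least of order $\epsilon^{-2}$, and concern general convex functions or quadratic growth. Higher smoothness under strong convexity was studied by Polyak and Tsybakov [1990] and Akhavan et al. [2024], with sharp lower bounds by Zhang et al. [2026] and Loginov et al. [2026]. At $\theta=1/2$, our higher-order result recovers that known rate.

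Finite identification is known with exact gradients at weak sharp minima [Burke and Ferris, 1993], for active constraints with stochastic gradients [Duchi and Ruan, 2021], and for the best arm of a linear bandit [Soare et al., 2014].

Our algorithm uses the estimator of Flaxman et al. [2005] and the recursive regularization of Allen-Zhu [2018]; see also Foster et al. [2019]. Lan et al. [2023] removed the logarithmic overhead of such regularization for exact gradients. Here we remove it by letting the smoothing radius vary across stages. Our hard functions use a radial cutoff, as in Zhang et al. [2026] and Obozov et al. [2026]. Our information bound adapts a Gaussian change of measure used by Kakade and Ng [2004]. Related bounds for linear bandits appear in Chen et al. [2024] and Maiti et al. [2026].

## 2 Notations and Preliminaries

Vector norms are Euclidean, and derivatives carry the operator norm. We write $\mathbb B(x,R)$ for a closed ball, $\Pi_\Omega$ for projection and $N_\Omega(x)$ for the normal cone. The optimal value and solution set of (1) are $f_*$ and $\Omega_*$. The letter $C$ denotes universal constants, and $C_\beta$ denotes constants depending only on $\beta$.

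**Assumption 1.** *Queries are allowed in a known compact convex set $\mathcal Q\supseteq\Omega$ that has diameter at most $D$ and contains a ball $\mathbb B(o,D/A)$. On $\mathcal Q$, the function $f$ is convex and has an $L$-Lipschitz gradient. Conditionally on the past and on the query $x$, the answer $Y$ satisfies*
$$\mathbb EY=f(x),\qquad \mathbb E\exp(Y^2/B^2)\le e.$$

The last condition holds when $|f(x;\xi)|\le B$. Yu et al. allow queries outside $\Omega$ and assume such a bound on every bounded neighbourhood of $\Omega$. In their setting we take $\mathcal Q$ to be a ball containing $\Omega$, so $A=2$. The choice $\mathcal Q=\Omega$ makes every query feasible. We need no regularity of the individual functions $f(\cdot;\xi)$.

### 2.1 Noisy Gradient Estimators

A random vector $g(x)$ is a *$(b,s)$-estimator* for a differentiable function $H$ if, conditionally on the past,
$$g(x)=d\,\zeta u,\qquad \mathbb E\exp(\zeta^2/s^2)\le e,\qquad \|\mathbb Eg(x)-\nabla H(x)\|\le b.$$
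Here $u$ is uniform on the unit sphere, and the scalar $\zeta$ may depend on $u$.

For $0<\delta\le D$, put $t=\delta/D$. Query the point $(1-t)x+t(o+Du/A)\in\mathcal Q$, receive $Y$, and set
$$g_\delta(x)=\frac{dA}{\delta}Yu.\tag{2}$$
Let $U$ be uniform on $\mathbb B(o,D/A)$. For $\delta\le D/2$, define the convex function
$$f_\delta(x)=\frac1{1-t}\,\mathbb Ef\big(x+t(U-x)\big).$$

**Lemma 1** (after Flaxman et al. [2005]). *We have $\mathbb Eg_\delta(x)=\mathbb E\nabla f(x+t(U-x))$. Hence $g_\delta$ is an $(L\delta,AB/\delta)$-estimator for $f$. If $\delta\le D/2$, it is also a $(0,AB/\delta)$-estimator for $f_\delta$.*

The identity is the divergence theorem on a ball of radius $\delta/A$. The bias bound follows from $\|t(U-x)\|\le\delta$.

The queries in (2) are not centred at $x$, so their values can differ from $f(x)$ at first order in $\delta$. The next lemma shows that the optimization error is still of second order.

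**Lemma 2.** *Let $\mathbb D\subseteq\Omega$ be compact and convex, let $r$ be convex and differentiable, and let $\delta\le D/2$. For every $x\in\mathbb D$,*
$$(f+r)(x)-\min_{\mathbb D}(f+r)\le2\Big[(f_\delta+r)(x)-\min_{\mathbb D}(f_\delta+r)\Big]+4L\delta^2.$$

Within each stage we use the proximal stochastic gradient method [Duchi et al., 2010]:
$$y_1\in\arg\min_{\mathbb D}r,\qquad y_{i+1}=\arg\min_{y\in\mathbb D}\Big\{\langle g(y_i),y\rangle+r(y)+\frac{\|y-y_i\|^2}{2\eta}\Big\}.\tag{3}$$

**Proposition 1.** *There is a universal $C_0\ge1$ with the following property. Let $g$ be a $(b,s)$-estimator for a convex function $H$. Let $\ell>0$ and $n\ge2(d+\ell)$, and put*
$$\mathcal E=b+C_0s\sqrt{d(d+\ell)/n}.$$

*(a) With probability at least $1-e^{-\ell}$, the average of $n$ draws of $g(x)$ is within $\mathcal E$ of $\nabla H(x)$.*

*(b) Let $\mathbb D,r$ be as in Lemma 2, with $\operatorname{diam}\mathbb D\le W$, and take $\eta=W/(ds\sqrt n)$. With probability at least $1-2e^{-\ell}$, the average $\bar y$ of $y_1,\dots,y_n$ satisfies $(H+r)(\bar y)-\min_{\mathbb D}(H+r)\le W\mathcal E$.*

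Lemma 2 and Proposition 1 are proved in the appendix.

### 2.2 Local Error Bound (LEB) Condition

**Definition 1.** *Problem (1) satisfies LEB$(c,\theta)$, where $c>0$ and $0<\theta\le1$, if $\operatorname{dist}(x,\Omega_*)\le c(f(x)-f_*)^\theta$ for all $x\in\Omega$.*

**Example 1.** If $-\nabla f(x_*)$ lies in the interior of $N_\Omega(x_*)$, the condition holds with $\theta=1$. The same is true for every linear objective over a polytope.

**Example 2.** For $f(x)=-x_1$ on the unit $\ell_q$ ball with $1<q<2$, the condition holds with $\theta=1/q$.

We use the error bound through the stationarity residual
$$S(x)=\operatorname{dist}\big(0,\nabla f(x)+N_\Omega(x)\big).$$
As in Bolte et al. [2017], convexity and Definition 1 give
$$f(x)-f_*\le S(x)\operatorname{dist}(x,\Omega_*)\le c\,S(x)\,(f(x)-f_*)^\theta.\tag{4}$$
Put $\gamma_\epsilon=\epsilon^{1-\theta}/c$. By (4), any $x\in\Omega$ with $S(x)<\gamma_\epsilon$ is $\epsilon$-optimal if $\theta<1$, and is exactly optimal if $\theta=1$.

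## 3 Our Approach

Algorithm 1 takes a target residual $\gamma\le\gamma_{\max}:=\min\{LD,AB/D\}$. Let $R=\gamma/(100L)$, and let $K$ be the least integer with $16^KR\ge D$. Writing $j=K-k$, set
$$R_k=16^jR,\qquad \lambda_k=32^{-j}L,\qquad \delta_k=8^{j/2}R/4,\qquad \ell_k=\log(2^{j+3}/p),$$
$$n_k=\Big\lceil d(d+\ell_k)\Big(\frac{256\,C_0AB}{\delta_k\lambda_kR_k}\Big)^2\Big\rceil.\tag{5}$$

> **Algorithm 1** Regularized stages followed by one projected step
>
> 1. Choose any $x_0\in\Omega$ and set $r_0=0$.
> 2. For $k=1,\dots,K$:
>    - Set $r_k(x)=r_{k-1}(x)+\frac{\lambda_k}2\|x-x_{k-1}\|^2$ and $\mathbb D_k=\Omega\cap\mathbb B(x_{k-1},R_{k-1})$.
>    - Run $n_k$ steps of (3) with $g_{\delta_k}$, $r_k$ and $\mathbb D_k$. Use the step size of Proposition 1 with $W=32R_k$ and $s=AB/\delta_k$.
>    - Let $x_k$ be the average of $y_1,\dots,y_{n_k}$.
> 3. Let $\hat g$ be the average of $n_K$ fresh draws of $g_{\delta_K}(x_K)$.
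> 4. Return $\hat x=\Pi_\Omega(x_K-\hat g/L)$.

The Hessian of $r_k$ is a multiple of the identity, so each update is a Euclidean projection onto $\mathbb D_k$.

**Theorem 1** (Upper bounds). *Let Assumption 1 hold and let $p\in(0,1)$. Each of the following holds with probability at least $1-p$.*

- *R-I: For $0<\gamma\le\gamma_{\max}$, Algorithm 1 returns $\hat x$ with $S(\hat x)<\gamma$. Its number of queries is deterministic and at most*
$$C\,\frac{A^2B^2L^2\,d(d+\log(1/p))}{\gamma^4}.$$
- *R-II: Under LEB$(c,\theta)$ with $\theta<1$ and $\gamma_\epsilon\le\gamma_{\max}$, the choice $\gamma=\gamma_\epsilon$ gives $f(\hat x)-f_*\le\epsilon$ with at most*
$$C\,\frac{A^2B^2L^2c^4\,d(d+\log(1/p))}{\epsilon^{4-4\theta}}$$
*queries.*
- *R-III: Under LEB$(c,1)$, the choice $\gamma=\min\{1/c,\gamma_{\max}\}$ gives $\hat x\in\Omega_*$ with at most $CA^2B^2L^2\max\{c,1/\gamma_{\max}\}^4\,d(d+\log(1/p))$ queries.*

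**Remark 1.** The algorithm does not use $(c,\theta)$. Given a sufficiently large budget $N$, choose $\gamma$ to make the bound in R-I equal to $N$. By (4), the error is then at most $(c\gamma)^{1/(1-\theta)}$ for all valid pairs $(c,\theta)$ with $\theta<1$ simultaneously. It is zero if LEB$(c,1)$ holds with $c\gamma\le1$.

**Remark 2.** Let $\kappa=Lc^2\epsilon^{2\theta-1}$. Up to logarithms, the bound of Yu et al. is $\kappa\,d^2B^2/\epsilon^2$. In their setting ours is $\kappa^2d^2B^2/\epsilon^2$, and $\kappa\to0$ as $\epsilon\to0$ precisely when $\theta>1/2$. We claim no improvement in rate for $\theta\le1/2$ or for nonsmooth objectives.

**Theorem 2** (Lower bounds). *Let $d\ge3$, $A\ge2$, $\theta\in(1/2,1]$, $0<p\le1/4$, and*
$$B\ge32\big(LD^2+(D/c)^{1/\theta}\big).\tag{6}$$
*Let $\epsilon>0$ satisfy $ALc^2\epsilon^{2\theta-1}\le1/2$ and $c\epsilon^\theta\le D/10$. There are sets $\Omega\subseteq\mathcal Q$ and a finite family of objectives, satisfying Assumption 1 and LEB$(c,\theta)$, with the following property. If an algorithm makes at most $N$ queries and, for every objective in the family, returns an $\epsilon$-optimal point of $\Omega$ with probability at least $1-p$, then:*

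- *R-I: under additive Gaussian noise,*
$$N\ge\frac{A^2B^2L^2c^4\,d(d+\log(1/p))}{C\,\epsilon^{4-4\theta}};$$
- *R-II: under a bounded additive noise for which $|f(x;\xi)|\le B$ on $\mathcal Q$,*
$$N\ge\frac{A^2B^2L^2c^4\,d^2}{C\,\epsilon^{4-4\theta}}.$$

*One can take $\mathcal Q=\Omega$ when $A\ge8$, and take $\mathcal Q$ to be a ball when $A<8$.*

**Remark 3.** The hypotheses of Theorem 2 imply $\gamma_\epsilon\le B/D$. The two theorems therefore match whenever, in addition, $\gamma_\epsilon\le LD$. This holds for all small $\epsilon$ if $\theta<1$, and it reads $cLD\ge1$ if $\theta=1$. The hard domain depends on $\epsilon$, while $D$ and $A$ stay fixed. The familiar $\epsilon^{-2}$ lower bounds for linear objectives do not conflict with Theorem 1, because their instances have $c\to\infty$ as $\epsilon\to0$.

For $\beta\ge2$ and $m=\lceil\beta\rceil-1$, let $[f]_\beta$ be the least constant such that $\|\nabla^mf(x)-\nabla^mf(y)\|\le[f]_\beta\|x-y\|^{\beta-m}$ on $\mathcal Q$.

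**Theorem 3** (Higher smoothness). *Let $\beta>2$, and add the condition $[f]_\beta\le L_\beta$ to Assumption 1. Put*
$$N_\beta(\gamma)=A^2B^2L_\beta^{2/(\beta-1)}\,d(d+\log(1/p))\,\gamma^{-2\beta/(\beta-1)}.$$

- *R-I: For $\gamma\le\min\{\gamma_{\max},L_\beta D^{\beta-1}\}$, a variant of Algorithm 1 achieves $S(\hat x)<\gamma$ with probability at least $1-p$, using at most $C_\beta N_\beta(\gamma)\log^6(2LD/\gamma)$ queries. Under LEB$(c,\theta)$ with $\gamma\le\gamma_\epsilon$, this output is $\epsilon$-optimal, and it is exactly optimal if $\theta=1$.*
- *R-II: Let $1/\beta<\theta<1$, $d\ge3$, $A\ge2$ and $p\le1/4$, and assume (6). For all sufficiently small $\epsilon$, finding an $\epsilon$-optimal point with probability $1-p$ under LEB$(c,\theta)$ requires $N_\beta(\gamma_\epsilon)/C_\beta$ queries in the worst case.*

**Convergence Analyses.** We prove Theorem 1 here and leave Theorems 2 and 3 to the appendix. The following deterministic lemma holds for any positive weights $\lambda_k$.

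**Lemma 3.** *Let $F_k=f+r_k$. Suppose that $\|\hat g-\nabla f(x_K)\|\le LR$ and*
$$F_k(x_k)-\min_{\mathbb D_k}F_k\le\lambda_kR_k^2/2\qquad(1\le k\le K).\tag{7}$$
*Then $S(\hat x)\le9LR+36\sum_{k=1}^K\lambda_kR_k$.*

*Proof.* Let $z_k$ minimize $F_k$ over $\Omega$. We show by induction that $\|x_k-z_k\|\le R_k$. For $k=0$ this follows from $R_0\ge D$.

For $k\ge1$, the inequalities $F_k(z_k)\le F_k(z_{k-1})$ and $F_{k-1}(z_{k-1})\le F_{k-1}(z_k)$ give
$$\|z_k-x_{k-1}\|\le\|z_{k-1}-x_{k-1}\|\le R_{k-1}.$$
Thus $z_k\in\mathbb D_k$. Since $F_k$ is $\lambda_k$-strongly convex, (7) yields $\|x_k-z_k\|\le R_k$.

Because $x_i\in\mathbb D_i$ and $z_K\in\mathbb D_K$, we have $\|z_K-x_{k-1}\|\le\sum_{i=k}^KR_{i-1}\le18R_k$. Hence $w=\nabla r_K(z_K)$ satisfies
$$\|w\|\le18\sum_k\lambda_kR_k.$$

Optimality of $z_K$ means that $z_K=\Pi_\Omega\big(z_K-(\nabla f(z_K)+w)/L\big)$. Also $\|\hat g-\nabla f(z_K)\|\le2LR$. Projection is nonexpansive, so $\|\hat x-z_K\|\le3R+\|w\|/L$, and therefore
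$$L\|\hat x-x_K\|\le4LR+\|w\|.$$
Finally, $L(x_K-\hat x)-\hat g\in N_\Omega(\hat x)$, which gives
$$S(\hat x)\le\|\nabla f(\hat x)-\hat g\|+L\|\hat x-x_K\|\le LR+2L\|\hat x-x_K\|\le9LR+2\|w\|.\qquad\square$$

*Proof of Theorem 1.* With $j=K-k$, the parameters satisfy
$$\lambda_kR_k=2^{-j}LR,\qquad 4L\delta_k^2=\lambda_kR_k^2/4,\qquad \delta_k\lambda_kR_k=2^{j/2}LR^2/4.\tag{8}$$
Minimality of $K$ gives $\delta_k\le R_k/4<D/4$ for $k\ge1$. Moreover $\delta_k\lambda_kR_k\le D\gamma\le AB$. Thus $n_k\ge2(d+\ell_k)$, and the rounding in (5) costs at most a factor of two.

Condition on the history before stage $k$. Apply Proposition 1(b) to $H=f_{\delta_k}$, for which $b=0$ and $\mathcal E\le\lambda_kR_k/256$. Together with Lemma 2, this shows that, with probability at least $1-p2^{-j-2}$,
$$F_k(x_k)-\min_{\mathbb D_k}F_k\le2\cdot32R_k\cdot\frac{\lambda_kR_k}{256}+4L\delta_k^2=\frac{\lambda_kR_k^2}2.$$
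Proposition 1(a), applied to $H=f$, gives $\|\hat g-\nabla f(x_K)\|\le LR/4+LR/256$ with probability at least $1-p/8$.

The failure probabilities sum to less than $p$. Outside these events, Lemma 3 and (8) give
$$S(\hat x)\le9LR+72LR<\gamma.$$
By (5) and (8), the number of queries is at most
$$C\,\frac{A^2B^2}{L^2R^4}\sum_{j\ge0}2^{-j}\,d\big(d+\log(1/p)+j+3\big).$$
Substituting $R=\gamma/(100L)$ proves R-I. R-II and R-III follow from (4). $\square$

## 4 Conclusions

For smooth convex problems with one-point feedback and an error bound of exponent $\theta>1/2$, the minimax complexity is of order $d^2/\epsilon^{4-4\theta}$, and one algorithm attains it without knowing the error bound. Combined with the known results for $\theta\le1/2$, this shows that the optimal power of $1/\epsilon$ is $\min\{2,4-4\theta\}$ for every $\theta\in(0,1]$. We leave open whether the logarithmic factor in Theorem 3 can be removed uniformly in $\theta$.

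## 5 Appendix

### 5.1 Proof of Lemma 2

Let $z$ minimize $f+r$ over $\mathbb D$, and put $\phi(y)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$. On $\mathcal Q$ we have $0\le\phi(y)\le L\|y-z\|^2/2$. Optimality of $z$ and convexity of $r$ give
$$\Lambda:=\langle\nabla f(z),x-z\rangle+r(x)-r(z)\ge0.$$
The left side of the lemma equals $\Lambda+\phi(x)$.

Let $v=t(U-x)$. Then $\|v\|\le\delta$, and $x+2v\in\mathcal Q$ because $t\le1/2$. Smoothness gives
$$\phi(x)+\phi(x+2v)-2\phi(x+v)\le L\delta^2.$$
Since $\phi(x+2v)\ge0$, it follows that $\phi(x+v)\ge\phi(x)/2-L\delta^2/2$. Also $\phi(z+t(U-z))\le L\delta^2/2$. Using $1\le1/(1-t)\le2$, we obtain
$$(f_\delta+r)(x)-(f_\delta+r)(z)=\Lambda+\frac{\mathbb E[\phi(x+v)-\phi(z+t(U-z))]}{1-t}\ge\frac{\Lambda+\phi(x)}2-2L\delta^2.$$
The claim follows because $(f_\delta+r)(z)\ge\min_{\mathbb D}(f_\delta+r)$. $\square$

### 5.2 Proof of Proposition 1

For $\|w\|\le1$, the even moments of $\sqrt d\langle u,w\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d\langle u,w\rangle^2/4)\le\sqrt2$. Since
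$$\frac{|\langle g,w\rangle|}{2s\sqrt d}\le\frac12\Big(\frac{\zeta^2}{s^2}+\frac{d\langle u,w\rangle^2}4\Big),$$
Cauchy–Schwarz gives $\mathbb E\exp\big(|\langle g,w\rangle|/(2s\sqrt d)\big)\le2$. The standard bound for sub-exponential variables then yields
$$\mathbb E\exp\big(\lambda\langle\mathbb Eg-g,w\rangle\big)\le\exp(Cds^2\lambda^2)\qquad\text{for }|\lambda|\le1/(Cs\sqrt d).$$
Let $g_i$ be successive draws, let $\mathbb E_i$ denote expectation given the past, and let $w_i$ be predictable with $\|w_i\|\le1$. Iterate the last bound with $\lambda=\sqrt{\ell'/n}/(Cs\sqrt d)$, where $0<\ell'\le n$. By Markov's inequality, with probability at least $1-e^{-\ell'}$,
$$\sum_{i=1}^n\langle\mathbb E_ig_i-g_i,w_i\rangle\le Cs\sqrt{dn\ell'}.\tag{9}$$

(a) Apply (9) with $\ell'=\ell+2d$ to each point of a $1/2$-net of the sphere of size at most $5^d$. The norm of a vector is at most twice its largest inner product with a net point. A union bound and the bias bound finish this part.

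(b) Let $z$ minimize $H+r$ over $\mathbb D$. Optimality in (3) gives
$$\langle g_i,y_{i+1}-z\rangle+r(y_{i+1})-r(z)\le\frac{\|y_i-z\|^2-\|y_{i+1}-z\|^2-\|y_{i+1}-y_i\|^2}{2\eta}.$$
Add the inequality $\langle g_i,y_i-y_{i+1}\rangle\le\eta\|g_i\|^2/2+\|y_{i+1}-y_i\|^2/(2\eta)$ and sum over $i$. Since $r(y_1)\le r(y_{n+1})$,
$$\sum_{i=1}^n\big[\langle g_i,y_i-z\rangle+r(y_i)-r(z)\big]\le\frac{W^2}{2\eta}+\frac{\eta d^2}2\sum_{i=1}^n\zeta_i^2.$$
We have $\mathbb E\exp(\sum_i\zeta_i^2/s^2)\le e^n$, so $\sum_i\zeta_i^2\le2ns^2$ with probability at least $1-e^{-\ell}$. The right side is then at most $\frac32Wds\sqrt n$.

By (9), outside another event of probability $e^{-\ell}$, replacing $g_i$ by $\nabla H(y_i)$ increases the left side by at most $W(nb+Cs\sqrt{dn\ell})$. Divide by $n$ and use convexity. $\square$

### 5.3 Proof of Theorem 2

We reduce optimization to identifying one of exponentially many well-separated vertices.

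Put $d'=d-1\ge2$. Let $V$ be a maximal subset of the unit sphere of $\mathbb R^{d'}$ that contains all $\pm e_i$ and has pairwise distances at least one. By maximality, the caps $\{u:\langle u,v\rangle>1/2\}$ with $v\in V$ cover the sphere. Each has normalized measure at most $e^{-d'/8}$. Thus $|V|\ge\max\{4,e^{d'/8}\}$.

**Lemma 4.** *A procedure adaptively chooses $a_1,\dots,a_N\in\mathbb R^{d'}$ with $\|a_i\|\le a\le1$ and observes $\langle v,a_i\rangle+\xi_i$. The noises are i.i.d., either standard Gaussian or with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Suppose that the procedure identifies every $v\in V$ with probability at least $1-p\ge3/4$. Then $Na^2\ge d'^2/C$. In the Gaussian case, also $Na^2\ge d'\log(1/p)/C$.*

*Proof.* Let $P_v$ be the law of the transcript, including the random seed. For any reference law $\bar P$, Fano's inequality gives
$$\max_v\mathrm{KL}(P_v\|\bar P)\ge\tfrac34\log|V|-\log2\ge d'/32.\tag{10}$$

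We build $\bar P$ from auxiliary transcript laws $\bar P_w$, $w\in\mathbb R^{d'}$. Let $\tau=a^2/(2d')\le1/2$. In the Gaussian case, the $i$th answer under $\bar P_w$ is $\langle w,a_i\rangle+\xi_i$. In the bounded case, that answer is replaced with probability $\tau$ by a uniform draw from $[-2,2]$. The procedure is extended arbitrarily, with $\|a_i\|\le a$, to transcripts on which it is undefined.

Write $\Delta=\langle w-v,a_i\rangle$. We claim that the conditional divergence of the $i$th answer under $P_v$ from that under $\bar P_w$ is at most
$$C(\Delta^2+\Delta^4/\tau+\tau).\tag{11}$$
For Gaussian noise it equals $\Delta^2/2$.

For bounded noise, let $\phi_0^2$ and $\phi_1^2$ be the noise densities centred at $\langle v,a_i\rangle$ and $\langle w,a_i\rangle$, with $\phi_0,\phi_1\ge0$. Then $|\phi_0-\phi_1|\le2|\Delta|$, and the difference vanishes outside a set of length four. The auxiliary density is $q=(1-\tau)\phi_1^2+\tau\upsilon$, where $\upsilon$ is the uniform density on $[-2,2]$. We have $q\ge\phi_1^2/2$ everywhere, and $q\ge\tau/4$ where $\phi_0>0$. On $\{q>0\}$ it follows that
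$$\frac{(\phi_0^2-\phi_1^2)^2}q\le16(\phi_0-\phi_1)^2+\frac{8(\phi_0-\phi_1)^4}\tau,\qquad \frac{(\phi_1^2-q)^2}q\le2\tau^2\phi_1^2+\tau\upsilon.$$
The first inequality is immediate where $\phi_0=0$. Elsewhere it uses $(\phi_0+\phi_1)^2\le8\phi_1^2+2(\phi_0-\phi_1)^2$. Integrating and using $\mathrm{KL}\le\chi^2$ proves (11).

Let $\bar P$ be the mixture of $\bar P_w$ over $w\sim\mathcal N(0,32I/d')$. Compare the joint law of $w$ and the transcript in this mixture with the product law $\mathcal N(v,32I/d')\otimes P_v$. Data processing and the chain rule give
$$\mathrm{KL}(P_v\|\bar P)\le\frac{d'}{64}+\mathbb E_{w\sim\mathcal N(v,32I/d')}\mathrm{KL}(P_v\|\bar P_w).$$
Under the product law, $w$ is independent of every $a_i$. Given $a_i$, the variable $\Delta$ is therefore a centred Gaussian with variance at most $32a^2/d'$. By (11), the last term is at most $CNa^2/d'$. Comparing with (10) proves the first claim.

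For the second claim, let $P_0$ be the Gaussian transcript law with $v=0$. Then $\sum_j\mathrm{KL}(P_0\|P_{e_j})\le Na^2/2$, and replacing $e_j$ by $-e_j$ leaves each term unchanged. So for some $j$, both $v=e_j$ and $v=-e_j$ satisfy $\mathrm{KL}(P_0\|P_v)\le Na^2/(2d')$. For one of these, the event that the output differs from $v$ has $P_0$-probability at least $1/2$. Its $P_v$-probability is at most $p$. Data processing yields
$$\frac{Na^2}{2d'}\ge\frac12\log\frac1{4p(1-p)}\ge\frac{\log(1/p)}C.\qquad\square$$

We give the construction for any $\beta\ge2$ and $1/\beta<\theta\le1$, with the convention $L_2=L$. Theorem 2 is the case $\beta=2$.

**i) Parameters.** Write $x=(z,y)\in\mathbb R^{d'}\times\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. Let
$$\psi_v(x)=\langle v,z\rangle\chi(\|x\|^2).$$
Along a unit-speed line through a point of the unit ball, $\psi_v$ is an affine function times $\chi$ of a quadratic, with all coefficients bounded by two. Its directional derivatives of each order are thus bounded independently of $d$. By polarization, so are the operator norms of its derivatives. Choose $M\ge1$, depending only on $\beta$, that bounds $\|\nabla\psi_v\|$, $\|\nabla^2\psi_v\|$ and $[\psi_v]_\beta$ on $\mathbb R^d$. Set
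$$E=(D/c)^{1/\theta},\quad \rho=\tfrac52c\epsilon^\theta,\quad \bar\gamma=\frac{(2\rho/c)^{1/\theta}}{2\rho},\quad h=\Big(\frac{8M\bar\gamma}{L_\beta}\Big)^{1/(\beta-1)},\quad \mu=\frac{4M\bar\gamma}h.$$
Then $\gamma_\epsilon\le\bar\gamma=5^{1/\theta-1}\gamma_\epsilon\le5^{\beta-1}\gamma_\epsilon$. We require
$$2\mu\le L,\qquad \rho\le\frac h{4MA},\qquad \rho\le\frac D4.\tag{12}$$
For $\beta=2$, the first condition is an equality, and the other two follow from the hypotheses on $\epsilon$. Since $2\rho\le D$ and $\theta\le1$, we also have $\bar\gamma\le E/D$.

**ii) The domain.** Let
$$\mathbb B_1=\mathbb B\big((0,D/2),\,D/\max\{A,8\}\big),\qquad x_v=(\rho v,0),\qquad \Omega=\operatorname{conv}\big(\mathbb B_1\cup\{x_v:v\in V\}\big).$$
This set lies in $\mathbb B_2=\mathbb B((0,D/4),D/2)\subset\mathbb B(0,D)$. Take $\mathcal Q=\Omega$ if $A\ge8$, and $\mathcal Q=\mathbb B_2$ otherwise. In both cases $\mathcal Q$ has diameter at most $D$ and contains a ball of radius $D/A$. Moreover,
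$$\|z\|\,\chi(\|x\|^2/h^2)\le8h/A\qquad(x\in\mathcal Q).\tag{13}$$
This is clear for $A<8$. For $A\ge8$, the inequality $\|z\|\le\rho+3y/A$ holds on $\mathbb B_1$ and at each $x_v$, and hence on $\Omega$. The cutoff vanishes unless $y\le h$, so (12) gives (13).

**iii) The objectives.** Define
$$f_v(x)=\frac{4E}Dy+\frac\mu2\|x\|^2-4\bar\gamma h\,\psi_v(x/h).$$
The last term has Hessian norm at most $\mu$. Thus $f_v$ is convex and $L$-smooth. For $\beta>2$, also $[f_v]_\beta\le4M\bar\gamma h^{1-\beta}\le L_\beta$. On $\mathcal Q$, condition (6) gives $|f_v|\le8E+LD^2/4\le B/4$.

Let $f_v(x;\xi)=f_v(x)+B\xi/4$, with $\xi$ as in Lemma 4. For Gaussian noise,
$$\mathbb E\exp(Y^2/B^2)\le e^{1/8}\,\mathbb Ee^{\xi^2/8}<e.$$
For bounded noise, $|Y|\le B/2$. So Assumption 1 holds. In addition, every sample function is convex, $L$-smooth and $C_\beta B/D$-Lipschitz on $\mathcal Q$.

**iv) The error bound.** By (12), the cutoff equals one near $x_v$, and $\mu\rho\le\bar\gamma$. Hence
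$$\nabla f_v(x_v)=(-\nu v,\,4E/D),\qquad \nu=4\bar\gamma-\mu\rho\in[3\bar\gamma,4\bar\gamma].$$
We claim that
$$\langle\nabla f_v(x_v),x-x_v\rangle\ge(\|x-x_v\|/c)^{1/\theta}\qquad(x\in\Omega).\tag{14}$$
The left side is affine and the right side is convex, so it suffices to check the points that generate $\Omega$.

For $x=x_w$ with $w\ne v$, the bounds $1\le\|w-v\|\le2$ give
$$\langle\nabla f_v(x_v),x_w-x_v\rangle=\frac{\nu\rho}2\|w-v\|^2\ge\bar\gamma\|x_w-x_v\|\ge(\|x_w-x_v\|/c)^{1/\theta}.$$
For $x\in\mathbb B_1$, we have $y\ge3D/8$ and $\|z\|\le D/8$. The left side of (14) is then at least $3E/2-\bar\gamma D/2\ge E$, and the right side is at most $E$. This proves (14).

By convexity, $x_v$ is the unique minimizer of $f_v$ on $\Omega$, and LEB$(c,\theta)$ holds.

**v) Reduction.** An $\epsilon$-optimal point is within $c\epsilon^\theta=2\rho/5$ of $x_v$. Distinct vertices are at least $\rho$ apart, so such a point identifies $v$.

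Subtract the known part of $f_v$ from the answer at a query $x=(z,y)$, and divide by $B/4$. The result is $\langle v,a_i\rangle+\xi_i$, where
$$a_i=-\frac{16\bar\gamma}B\,z\,\chi(\|x\|^2/h^2).$$
By (13) and $\bar\gamma D\le E\le B/32$, we have $\|a_i\|\le\min\{1,128\bar\gamma h/(AB)\}$. For Gaussian noise, Lemma 4 gives
$$N\ge\frac{A^2B^2\,d(d+\log(1/p))}{C\,\bar\gamma^2h^2}.\tag{15}$$
For bounded noise it gives the same bound without $\log(1/p)$. When $\beta=2$, we have $\bar\gamma h\le C\gamma_\epsilon^2/L$, which proves both parts of Theorem 2. $\square$

### 5.4 Proof of Theorem 3

**i) Proof of R-I.** We apply Richardson extrapolation to (2), a one-sided counterpart of the kernels of Polyak and Tsybakov [1990]. Let $m=\lceil\beta\rceil-1$ and $\alpha_j=(-1)^{j-1}\binom mj$. Then $\sum_{j=1}^m\alpha_jP(j/m)=P(0)$ for every polynomial $P$ of degree less than $m$.

For $\delta\le D$, draw $J$ uniformly from $\{1,\dots,m\}$ and put
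$$\tilde g(x)=m\,\alpha_J\,g_{J\delta/m}(x).$$
By Lemma 1,
$$\mathbb E\tilde g(x)=\mathbb E\sum_{j=1}^m\alpha_j\nabla f(x+jv/m),\qquad v=\frac\delta D(U-x).$$
On $[0,1]$, the map $\tau\mapsto\nabla f(x+\tau v)$ is within $L_\beta\delta^{\beta-1}$ of its Taylor polynomial of degree $m-1$ at zero. Hence $\tilde g$ is a $(b,s)$-estimator for $f$ with
$$b=2^mL_\beta\delta^{\beta-1},\qquad s=m^22^mAB/\delta.$$

Run Algorithm 1 with this estimator and this value of $s$, keeping $R$, $K$ and $R_k$. Put
$$\omega=\frac{LR}K,\qquad \lambda_k=\frac\omega{R_k},\qquad \delta=\Big(\frac\omega{2^{m+7}L_\beta}\Big)^{1/(\beta-1)}\le D,\qquad \ell=\log\frac{2K+1}p.$$
Use $n=\lceil(128C_0s/\omega)^2d(d+\ell)\rceil$ queries in every stage and in step 3.

Since $s/\omega\ge AB/(D\gamma)\ge1$, Proposition 1 applies to $H=f$, with $\mathcal E\le\omega/64$. With probability at least $1-p$, every stage has error at most $32R_k\omega/64=\lambda_kR_k^2/2$, and $\|\hat g-\nabla f(x_K)\|\le LR$. Lemma 3 then gives $S(\hat x)\le45LR<\gamma$.

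We have $2\beta/(\beta-1)<4$ and $d+\ell\le CK(d+\log(1/p))$. The total cost is therefore
$$(K+1)n\le C_\beta K^6N_\beta(\gamma),\qquad K\le C\log(2LD/\gamma).$$
The statements under the error bound follow from (4).

**ii) Proof of R-II.** Use the construction of Section 5.3. As $\epsilon\to0$ with the other parameters fixed, we have $\rho\to0$ and
$$\mu\propto\epsilon^{(1-\theta)(\beta-2)/(\beta-1)}\to0,\qquad \rho/h\propto\epsilon^{(\beta\theta-1)/(\beta-1)}\to0.$$
So (12) holds for all sufficiently small $\epsilon$. Substituting
$$\bar\gamma h\le C_\beta\,\gamma_\epsilon^{\beta/(\beta-1)}L_\beta^{-1/(\beta-1)}$$
into (15) gives $N\ge N_\beta(\gamma_\epsilon)/C_\beta$. $\square$
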